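\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\nukc}{NU$k$C\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}

\title{Colorful Non-Uniform $k$-Center with Arbitrarily Many Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Non-Uniform $k$-Center (\nukc) problem asks for a cover of a metric space by $k_i$ balls of radius $r_i$, for $1\le i\le t$. In the \emph{robust} version only a prescribed weight has to be covered, and in the \emph{colorful} version there are several such requirements. When $t$ is unbounded, no constant approximation is possible without extra balls, unless $\mathsf P=\mathsf{NP}$. The known algorithms for this regime handle outliers only by allowing more of them.

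We give a deterministic polynomial time algorithm for any number of radii and any fixed number of colors. It meets every coverage requirement in full, expands the radii by a factor of $3$, and exceeds each cumulative budget $k_1+\dots+k_i$ by a factor of at most $1+\eps$. Alternatively, it respects every budget and meets the requirements up to a factor of $1-\eps$. If the allowed centers are part of the input, then it is $\mathsf{NP}$-hard to lower the factor $3$ or to remove the $\eps$. Even without outliers, the best previous factors were $8+\eps$ with randomization and $15+\eps$ without. On trees, our result shows how to save as much weight as an optimal solution of the Firefighter problem using $1+\eps$ times as many firefighters.
\end{abstract}

\section{Introduction}

In the $k$-center problem, we want to cover a finite metric space by $k$ balls of the smallest possible common radius. Unless $\mathsf P=\mathsf{NP}$, its optimal approximation factor is $2$. The factor becomes $3$ in the $k$-supplier problem, where the centers must come from a given set \cite{HS86}. Charikar et al.\ \cite{CKMN01} introduced \emph{Robust} $k$-center, in which only $m$ points need to be covered, and gave a greedy $3$-approximation. Bandyapadhyay et al.\ \cite{BIPV19} introduced \emph{Colorful} $k$-center, which has one such requirement for each color. It admits a constant approximation for any fixed number of colors \cite{AAKZ20,JSS20}.

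Chakrabarty, Goyal, and Krishnaswamy \cite{CGK20} proposed Non-Uniform $k$-Center (\nukc), where the balls have different radii. We study its colorful version, which is due to Inamdar and Varadarajan \cite{IV21}.

\begin{definition}[Colorful \nukc]\label{def:main}
The input consists of a metric $d$ on a set $X$ of points and a set $F$ of allowed centers, radii $r_1>\dots>r_t\ge0$, and positive integer budgets $k_1,\dots,k_t$. For each color $1\le j\le\chi$, we are also given a weight function $\omega_j:X\to\mathbb Z_{\ge0}$ and an integer requirement $m_j$, in binary. The instance is \emph{feasible} if one can choose at most $k_i$ balls of radius $r_i$ for each $i$, centered in $F$, whose union has $\omega_j$-weight at least $m_j$ for each $j$.
\end{definition}

The usual setting is $F=X$, and we refer to general $F$ as the \emph{supplier version}. The case $\chi=1$ is Robust \nukc, and \nukc itself requires all points to be covered. An approximation algorithm may multiply all radii by a common factor, called the \emph{dilation}.

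Work on this problem has followed two lines. The first assumes that $t$ is fixed and respects the budgets. Constant dilation was obtained for two radii \cite{CGK20}, for three \cite{CN21,JRSS22}, and for four \cite{IV21}. The last two results solve the robust problem with one radius fewer. Inamdar, Lochet, and Panolan \cite{ILP26} recently obtained constant dilation for every fixed $t$.

The second line allows arbitrary $t$. Here constant dilation is $\mathsf{NP}$-hard to achieve \cite{CGK20}, so the budgets are relaxed. Chakrabarty et al.\ \cite{CGK20} obtained dilation $10$ with $24k_i$ balls of each radius. Blauth, N\"obel, and Zenklusen \cite{BNZ25} exceed each cumulative budget $k_1+\dots+k_i$ by only a factor of $1+\eps$, with dilation $15+\eps$. Blauth and Pr\"u{\ss}ner \cite{BP26} lowered this dilation to $8+\eps$ using randomization. They also obtained dilation $2+\eps$ with $O_\eps(1)$ times as many balls.

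The algorithms of the second line cover every point. One can model outliers by balls of radius $0$, but then their number is inflated along with the other budgets. If $m$ is a small fraction of $|X|$, this leaves no coverage guarantee at all. For arbitrary $t$, we know of no earlier algorithm for Robust \nukc that meets the requirement with constant dilation and constant budget violation.

\paragraph{Our Results and Techniques.}
We solve Colorful \nukc for arbitrary $t$ and fixed $\chi$, with dilation $3$, with no loss in coverage, and with a factor of $1+\eps$ on the cumulative budgets (Theorem~\ref{thm:main}). The algorithm is deterministic. In Section~\ref{sec:consequences} we derive the following.
\begin{itemize}
\item With \emph{no extra balls} and dilation $3$, one can cover weight $(1-\eps)m_j$ of every color. Thus the hardness of \nukc for unbounded $t$ concerns only the last $\eps$ fraction of the required weight.
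\item For the supplier version, the guarantees are optimal in both parameters simultaneously. For $F=X$, we do not determine whether the factor $3$ can be lowered.
\item In the Firefighter problem on trees, $1+\eps$ times as many firefighters suffice to save the full optimum weight in polynomial time. This is a common strengthening of the approximation scheme of Adjiashvili, Baggio, and Zenklusen \cite{ABZ19} and, for positive integer budgets, the guarantee of \cite{BNZ25} for saving all leaves.
\end{itemize}

As in \cite{ABZ19,CGK20,BNZ25}, we first group the radii into $O(\log n)$ levels with geometrically growing budgets. The proof then has three new ingredients.

The first is a rounding procedure that does not embed the instance into a tree. We give each budget a little slack, and compute a fractional solution that maximizes the sum of the logarithms of the slacks. We then open the largest ball in its support, triple its radius, and repeat. Tripling a largest ball is the step of the Vitali covering lemma, and it is used with linear costs in the primal-dual algorithm of Charikar and Panigrahy \cite{CP04}. The logarithmic objective lets us control all budgets at once, with only $O(\log n)$ surplus balls.

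The levels that hold the $O(\log n)$ largest balls cannot afford this surplus. Blauth and Pr\"u{\ss}ner \cite{BP26} guess these balls by sampling from a dual solution, until the small balls alone can finish the cover. We adopt their idea of letting the dual guide the guesses. With outliers, however, almost all of the dual weight may lie on points that no optimal ball covers. Our second ingredient is a different stopping rule. We keep the large balls in the relaxation, and ask only for a \emph{thin} solution, in which no point relies on them to an extent greater than $\eps$. A thin solution can be rounded one level at a time. If none exists, duality gives a distribution that puts weight more than $\eps$ on the large optimal balls, however many outliers there are.

The third ingredient replaces sampling by greedy clustering in the style of Charikar et al.\ \cite{CKMN01}, a tool that Inamdar and Varadarajan \cite{IV21} brought to \nukc. We show that a prefix of the greedy order locates a number of optimal balls proportional to its length. This makes exhaustive search polynomial.

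\section{Definitions, Main Result, and Greedy Clustering}

\subsection{Problem Definitions}

A ball $B$ is specified by a center $c\in F$ and a radius $r$. We also write $B$ for the set $\{p\in X:d(c,p)\le r\}$, and $3B$ for the ball with center $c$ and radius $3r$. For a function $w$ on points, let $w(Y)=\sum_{p\in Y}w(p)$. We use the triangle inequality only through the following fact.

\begin{observation}\label{obs:triple}
If balls $A$ and $B$ share a point and the radius of $A$ is at most that of $B$, then $A\subseteq3B$.
\end{observation}

\begin{definition}[Admissible and sufficient families]
A family of balls with radii in $\{r_1,\dots,r_t\}$ is \emph{$\alpha$-admissible} if, for every $i$, at most $\alpha(k_1+\dots+k_i)$ of its balls have radius at least $r_i$. A family is \emph{sufficient} if the union of the balls $3B$, over its members $B$, has $\omega_j$-weight at least $m_j$ for every $j$.
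\end{definition}

Throughout, $n\ge2$ is an upper bound on $|X|$, and $1/\eps\ge4$ is an integer. We regard $\eps$ and $\chi$ as constants, also in the $O(\cdot)$ notation.

\begin{definition}[Compressed instance]\label{def:compressed}
Fix an integer constant $N_0\ge\chi/\eps^2$, and let $K_i=\lceil\eps N_{i-1}\rceil$ and $N_i=N_{i-1}+K_i$ for $i\ge1$. A \emph{compressed} instance has $L$ \emph{levels}, where $N_{L-1}<n$. Level $i$ has budget $K_i$ and radius $R_i$, with $R_1\ge\dots\ge R_L$. All weights lie in $\{0,\dots,n\}$, and $0\le m_j\le\omega_j(X)$.

A family of balls is \emph{good} if it is sufficient and, for every $i$, it has at most
\[(1+7\eps)(K_1+\dots+K_i)+\eps N_i\]
balls of levels $1,\dots,i$.
\end{definition}

Balls of different levels count as different, even if their radii agree. We write $z_j=\omega_j(X)-m_j\le n^2$ for the weight of color $j$ that may stay uncovered. The definition gives
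\begin{equation}\label{eq:growth}
K_i\ge\chi/\eps,\qquad(1+\eps)N_{i-1}\le N_i\le(1+2\eps)N_{i-1},\qquad L=O(\log n).
\end{equation}

\subsection{Main Algorithm for Colorful \nukc}\label{sec:main}

Theorem~\ref{thm:compress} in Section~\ref{sec:compress} reduces our task to finding a good family for a feasible compressed instance. For such an instance, let $\theta=1+\eps$ and
\[E=\theta\left(L\,\lceil\log_\theta(\theta/\eps)\rceil+\chi\,\lceil\log_\theta(2n^2+1)\rceil\right)=O(\log n).\]
Let $h$ be the first level with $\eps N_h\ge E$, or $h=L$ if there is none. By \eqref{eq:growth}, $N_h=O(\log n)$. The levels $1,\dots,h$ and their balls are \emph{large}, and the others are \emph{small}.

\paragraph{Solving a Compressed Instance.}
Theorem~\ref{thm:thin} in Section~\ref{sec:thin} finds some large balls and a thin fractional solution for the remaining points. Theorem~\ref{thm:large} in Section~\ref{sec:large} rounds the large levels of this solution. After these two steps, a large level $i$ has at most $K_i/(1-\eps)+\chi$ balls. What is left is a fractional solution with mass at most $K_i/(1-\eps)$ on each small level $i$. Theorem~\ref{thm:small} in Section~\ref{sec:small} rounds it, using at most $\theta^3K_i/(1-\eps)$ balls of each small level $i$ and at most $E$ surplus small balls. The three steps together give a sufficient family.

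Since $\eps\le1/4$ and $\chi\le\eps K_i$, both bounds for a single level are at most $(1+7\eps)K_i$. The surplus balls count only towards prefixes $1,\dots,i$ with $i>h$, and for these $E\le\eps N_i$. So the family is good. Rescaling $\eps$, we obtain our main result.

\begin{theorem}\label{thm:main}
Fix $\eps>0$ and $\chi\ge1$. There is a deterministic polynomial time algorithm that, given a feasible instance of Colorful \nukc with $\chi$ colors and any number of radii, finds a $(1+\eps)$-admissible family of balls that meets all coverage requirements at dilation $3$.
\end{theorem}

If the optimal dilation of an instance is not known, we scale the radii by each of its polynomially many possible values, namely $0$ and the ratios $d(c,p)/r_i$ with $r_i>0$. The dilation obtained is then at most three times the optimum.

\subsection{Greedy Clustering}

Let $\pi$ be a probability distribution on $X$. We use the following variant of the procedure of \cite{CKMN01}.

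\begin{algorithm}[h]
\caption{\textsc{Greedy}$(\pi,i)$}
\begin{algorithmic}[1]
\While{some ball $B$ of level $i$ with $\pi(B)>0$ is disjoint from all selected balls}
\State Select such a ball with the largest value of $\pi(B)$
\EndWhile
\State \Return the selected balls $B_1,B_2,\dots$ in order
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
Let $g$ be a positive integer, and let $\mathcal A$ be a set of balls of level $i$ with $\sum_{A\in\mathcal A}\pi(A)>1/g$. Then there are an integer $a\ge1$ and a set $S\subseteq\{1,\dots,ag\}$ with $|S|\le a$ such that $\bigcup_{\ell\in S}3B_\ell$ contains at least $a$ balls of $\mathcal A$ of positive weight.
\end{lemma}

\begin{proof}
Discard the balls of $\mathcal A$ of weight zero. Each remaining ball $A$ meets a selected ball. Let $\ell(A)$ be the index of the first one. Then $A\subseteq3B_{\ell(A)}$ by Observation~\ref{obs:triple}. Also $\pi(A)\le\pi(B_{\ell(A)})$, because $A$ was a candidate in iteration $\ell(A)$.

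Number the balls $A_1,A_2,\dots$ by non-decreasing $\ell(A)$. If $\ell(A_a)\le ag$ for some $a$, we take $S=\{\ell(A_1),\dots,\ell(A_a)\}$. Otherwise, since the weights $\pi(B_\ell)$ are non-increasing,
\[\pi(A_a)\le\pi(B_{ag})\le\frac1g\sum_{\ell=(a-1)g+1}^{ag}\pi(B_\ell)\qquad\text{for every }a.\]
The selected balls are disjoint, so summing over $a$ gives $\sum_a\pi(A_a)\le1/g$, a contradiction.
\end{proof}

\section{From Colorful \nukc to Compressed Instances}\label{sec:compress}

Let $\I$ be a feasible instance with $\chi$ colors. List its radii with multiplicity as $\bar r_1\ge\dots\ge\bar r_k$. A minimal solution has at most $n$ balls, so we keep only the $n$ largest radii and assume $k\le n$. Set $N_0=(\chi+1)/\eps^2$. If $k\le N_0$, we solve $\I$ by trying all centers. Otherwise we proceed in two phases. To \emph{guess} a value means to try all of its polynomially many possibilities.

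\paragraph{Phase 1.}
This is the compression of \cite{ABZ19,CGK20,BNZ25}. Guess the centers of the balls with radii $\bar r_1,\dots,\bar r_{N_0}$ in a solution. Open these balls, delete the points they cover, and lower the requirements accordingly. Let $L$ be the first index with $N_L\ge k$, and let $R_i=\bar r_{N_{i-1}+1}$ for $1\le i\le L$. Delete also the points that lie in no ball of radius $R_1$.

Enlarge each ball of the solution with rank in $(N_{i-1},N_i]$ to radius $R_i$. We obtain a solution of the remaining instance with at most $K_i$ balls of level $i$. Let $O$ be the set of remaining points that it covers.

\paragraph{Phase 2.}
We now make the weights small. For each color $j$, guess a remaining point $p_j\notin O$ of largest $\omega_j$-weight. Let $W_j=\omega_j(p_j)$, and open a ball of level $1$ containing $p_j$. If all remaining points lie in $O$, let $W_j=0$ and open nothing. The set $H_j$ of remaining points $p$ with $\omega_j(p)>W_j$ is contained in $O$.

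We add one color, which has weight $1$ on $\bigcup_jH_j$ and weight $0$ elsewhere, and we require all of its weight. Next we replace each $\omega_j$ by a function $\omega_j'$. If $W_j=0$, let $\omega_j'=0$. Otherwise let $\omega_j'$ be $0$ on $H_j\cup\{p_j\}$, and let $\omega_j'(p)=\lfloor n\omega_j(p)/W_j\rfloor$ elsewhere. Guess the new requirement $m_j'=\omega_j'(O)\le n^2$. The result is a compressed instance $\I'$ with $\chi+1$ colors.

\begin{lemma}\label{lem:compress}
Suppose that all guesses are correct. Then (a) $\I'$ is feasible, and (b) any good family for $\I'$, together with the balls opened in the two phases, is sufficient and $(1+14\eps)$-admissible for $\I$.
\end{lemma}

\begin{proof}
The set $O$ meets all requirements of $\I'$, which proves (a).

For (b), let $Z$ be the set of points of $\I'$ covered by the tripled balls of the good family. Then $H_j\subseteq Z$ for each $j$. If $W_j=0$, this gives $\omega_j(Z)\ge\omega_j(O)$. Otherwise, rounding down loses at most $W_j/n$ per point, and so
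\[\omega_j(Z\cup\{p_j\})\ \ge\ \omega_j(H_j)+W_j+\frac{W_j}{n}\,\omega_j'(O)\ \ge\ \omega_j(O).\]
Hence the combined family is sufficient.

Now fix a radius $r$ of $\I$, and let $\kappa$ be the number of indices $a$ with $\bar r_a\ge r$. If $r>R_1$, then only balls from Phase 1 have radius at least $r$, and there are at most $\kappa$ of these. Otherwise let $i$ be the last level with $R_i\ge r$, so that $\kappa>N_{i-1}$. Since $\chi\le\eps N_0$, the number of balls of radius at least $r$ is at most
\[N_0+\chi+(1+7\eps)(N_i-N_0)+\eps N_i\ \le\ (1+8\eps)N_i\ \le\ (1+8\eps)(1+2\eps)\kappa\ \le\ (1+14\eps)\kappa.\qedhere\]
\end{proof}

We can check whether a family is sufficient and admissible, so wrong guesses do no harm.

\begin{theorem}\label{thm:compress}
Suppose that a good family can be found in polynomial time for every feasible compressed instance with $\chi+1$ colors. Then a sufficient $(1+14\eps)$-admissible family can be found in polynomial time for every feasible instance with $\chi$ colors.
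\end{theorem}

\section{Ensuring Thinness}\label{sec:thin}

In Sections~\ref{sec:thin}--\ref{sec:small} we work with a feasible compressed instance, and $\chi$ is its number of colors. Fix a solution $\OO$, and let $\OO_i$ be its set of at most $K_i$ balls of level $i$.

A \emph{state} is a family $\CC$ of large balls. We write $\CC_i$ for its balls of level $i$, and $U=X\setminus\bigcup_{B\in\CC}3B$ for the points it leaves uncovered. The polytope $P(\CC)$ has a variable $x_B\ge0$ for every ball, and variables $u_p,o_p\in[0,1]$ for every $p\in U$. Here $u_p$ is the extent to which $p$ relies on large balls, and $o_p$ is the extent to which it is an outlier. The constraints are
\begin{align*}
\sum_{B\text{ of level }i}x_B&\le K_i-|\CC_i|&&\text{for every level }i,\\
\sum_{p\in U}\omega_j(p)\,o_p&\le z_j&&\text{for every color }j,\\
\sum_{\text{large }B\ni p}x_B&\ge u_p&&\text{for every }p\in U,\\
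u_p+o_p+\sum_{\text{small }B\ni p}x_B&\ge1&&\text{for every }p\in U.
\end{align*}
A solution in $P(\CC)$ is \emph{thin} if $u_p\le\eps$ for all $p\in U$. The state $\CC$ is \emph{consistent} if, for every large level $i$, at most $K_i-|\CC_i|$ balls of $\OO_i$ meet $U$. The empty state is consistent.

\begin{lemma}\label{lem:dual}
(a) If $\CC$ is consistent, then $P(\CC)\neq\emptyset$. (b) If $P(\CC)$ is non-empty and has no thin solution, then we can compute in polynomial time a distribution $\pi$ on $U$ with the following property. If $\CC$ is consistent, then $\sum_{i\le h}\sum_{A\in\OO_i}\pi(A)>\eps$.
\end{lemma}

\begin{proof}
Let $x^*$ indicate the balls of $\OO$ that meet $U$. Let $u^*$ indicate the points of $U$ that lie in a large ball of $\OO$, and let $o^*$ indicate those that lie in no ball of $\OO$. If $\CC$ is consistent, then $(x^*,u^*,o^*)\in P(\CC)$. This proves (a).

For (b), minimize $\tau$ over $P(\CC)$ subject to $u_p\le\tau$ for all $p\in U$. The optimum exceeds $\eps$. By LP duality, the optimal multipliers of the constraints $u_p\le\tau$ form a distribution $\pi$ such that $\sum_p\pi(p)u_p>\eps$ throughout $P(\CC)$. Apply this to $u^*$.
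\end{proof}

\paragraph{The Search.}
For $1\le i\le h$, let $g_i=2(h+1-i)^2/\eps$. These are distinct positive integers, and $\sum_i1/g_i<\eps$. By \eqref{eq:growth}, we have $K_i\le N_i\le\theta^{i-h}N_h$, and hence
\[T:=\sum_{i\le h}g_iK_i\ \le\ \frac{2N_h}{\eps}\sum_{\ell\ge1}\ell^2\theta^{1-\ell}=O(\log n).\]
We explore a tree of states, starting from the empty state. If $P(\CC)$ is empty, then $\CC$ has no children. If it has a thin solution, the search ends. Otherwise we compute $\pi$ by Lemma~\ref{lem:dual}, and create a child for every large level $i$, integer $a\ge1$, and set $S\subseteq\{1,\dots,ag_i\}$ of indices of balls returned by \textsc{Greedy}$(\pi,i)$. This child adds the balls $B_\ell$ with $\ell\in S$ to $\CC$, and the step has \emph{cost} $ag_i$. We explore only paths of total cost at most $T$.

\begin{lemma}\label{lem:search}
(a) The search visits $n^{O(1)}$ states. (b) It finds a state with a thin solution.
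\end{lemma}

\begin{proof}
Consider the steps of cost $c$ from one state. There are at most $c$ choices of $(i,a)$, since the $g_i$ are distinct, and at most $2^c$ choices of $S$. So there are at most $4^c$ such steps. There are at most $2^c$ ways to write $c$ as an ordered sum of positive integers. Thus at most $8^c$ paths from the root have total cost $c$, and (a) follows from $T=O(\log n)$.

For (b), let $\CC$ be a consistent state without a thin solution. By Lemma~\ref{lem:dual} and $\sum_i1/g_i<\eps$, some large level $i$ has $\sum_{A\in\OO_i}\pi(A)>1/g_i$. Take the child given by the integer $a$ and the set $S$ of Lemma~\ref{lem:greedy}. It adds at most $a$ balls to $\CC_i$. Moreover, at least $a$ balls of $\OO_i$ have positive weight, and so meet $U$, but do not meet the uncovered set of the child. Hence the child is consistent.

Follow such children from the root. Each ball of $\OO_i$ stops meeting $U$ at most once, so the values of $a$ used at level $i$ add up to at most $K_i$. The path therefore has total cost at most $T$. It is finite, and it can end only at a state with a thin solution.
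\end{proof}

\begin{theorem}\label{thm:thin}
Given a feasible compressed instance, we can find in polynomial time a state $\CC$ and a thin solution in $P(\CC)$.
\end{theorem}

\section{From a Thin Solution to Small Balls Only}\label{sec:large}

We first recall how to round a single level. The following lemma is the pseudo-approximation of Bandyapadhyay et al.\ \cite{BIPV19}, in its supplier form. We include the proof for completeness.

\begin{lemma}\label{lem:single}
Let $y$ be a non-negative vector on the balls of one level, with total mass at most $M$. Let $c(p)=\min\{1,\sum_{B\ni p}y_B\}$, and let $w_1,\dots,w_\chi$ be non-negative weight functions on $U$. In polynomial time we can find at most $M+\chi$ balls of this level whose tripled balls cover $w_j$-weight at least $\sum_{p\in U}w_j(p)c(p)$, for each $j$.
\end{lemma}

\begin{proof}
Scan the points with $c(p)>0$ by non-increasing $c(p)$. If $p$ is not yet in a cluster, make it a \emph{representative}. Its cluster $D(p)$ consists of all unclustered points that share a ball of this level with $p$. No ball of this level contains two representatives, so their values $c(p)$ add up to at most $M$.

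Consider the LP with a variable $\xi_p\in[0,1]$ for each representative, which minimizes $\sum_p\xi_p$ subject to
\[\sum_p\xi_p\,w_j(D(p))\ge\sum_{q\in U}w_j(q)c(q)\qquad\text{for }1\le j\le\chi.\]
By the scanning order, $\xi_p=c(p)$ is feasible. An optimal vertex has at most $\chi$ fractional coordinates, so its support has size at most $M+\chi$. For each $p$ in the support, choose a ball $B\ni p$ of this level. By Observation~\ref{obs:triple}, $D(p)\subseteq3B$.
\end{proof}

Let $(x,u,o)\in P(\CC)$ be thin, and let $y=x/(1-\eps)$. For $p\in U$ and $i\le h$, define
\[c_i(p)=\min\Big\{1,\sum_{B\ni p\text{ of level }i}y_B\Big\},\qquad f(p)=\max\Big\{0,\ 1-\sum_{\text{small }B\ni p}y_B\Big\}.\]
Thinness lets us treat the large levels as if they covered each point independently of one another and of the small levels.

\begin{lemma}\label{lem:product}
For every color $j$,
\begin{equation}\label{eq:product}
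\sum_{p\in U}\omega_j(p)\,f(p)\prod_{i\le h}(1-c_i(p))\le z_j.
\end{equation}
\end{lemma}

\begin{proof}
As $u_p\le\eps$, we have $-\ln(1-u_p)\le u_p/(1-u_p)\le u_p/(1-\eps)$. Therefore
\[\prod_{i\le h}(1-c_i(p))\le\exp\Big(-\sum_{\text{large }B\ni p}y_B\Big)\le\exp\Big(-\frac{u_p}{1-\eps}\Big)\le1-u_p.\]
It remains to show that $f(p)(1-u_p)\le o_p$. This is clear if $f(p)=0$. Otherwise,
\[f(p)(1-u_p)=1-u_p-\frac{1-u_p}{1-\eps}\sum_{\text{small }B\ni p}x_B\ \le\ 1-u_p-\sum_{\text{small }B\ni p}x_B\ \le\ o_p.\qedhere\]
\end{proof}

Now, for $i=1,\dots,h$ in turn, apply Lemma~\ref{lem:single} to level $i$ of $y$, with the weights
\[w_j(p)=\omega_j(p)\,f(p)\prod_{i'\le h,\ i'\ne i}(1-c_{i'}(p)).\]
Open the resulting balls, and replace $c_i$ by the indicator function of the union of their tripled balls. This does not decrease $\sum_pw_j(p)c_i(p)$, so \eqref{eq:product} remains true. Together with $\CC_i$, level $i$ has at most
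\[|\CC_i|+\frac{K_i-|\CC_i|}{1-\eps}+\chi\ \le\ \frac{K_i}{1-\eps}+\chi\]
balls. At the end, \eqref{eq:product} reads $\sum_{p\in U'}\omega_j(p)f(p)\le z_j$, where $U'$ is the set of points that are still uncovered.

A \emph{fractional cover} of a set $Y$ consists of values $x_B\ge0$ for the small balls and $o_p\ge0$ for $p\in Y$, such that $o_p+\sum_{B\ni p}x_B\ge1$ for all $p\in Y$. The small levels of $y$, together with $f$, form a fractional cover of $U'$. We have proved the following.

\begin{theorem}\label{thm:large}
Given a thin solution in $P(\CC)$, we can extend $\CC$ in polynomial time to a family with at most $K_i/(1-\eps)+\chi$ balls of each large level $i$, such that the following holds. The set $U'$ of points outside the tripled balls has a fractional cover with mass at most $M_i:=K_i/(1-\eps)$ on each small level $i$, and with $\sum_{p\in U'}\omega_j(p)o_p\le z_j$ for each $j$.
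\end{theorem}

\section{Rounding the Small Levels}\label{sec:small}

We now treat the small levels and the colors alike, and call them \emph{resources}. A fractional cover of $Y$ uses the amount $\sum_{B\text{ of level }i}x_B$ of level $i$, and the amount $\sum_{p\in Y}\omega_j(p)o_p$ of color $j$. Each resource $\rho$ has a capacity $b_\rho$, and its \emph{slack} $s_\rho$ is the capacity minus the amount used. The initial capacity of level $i$ is $\theta M_i$, and that of color $j$ is $z_j+\frac12$. Thus the cover of Theorem~\ref{thm:large} has $s_\rho\ge\sigma_\rho$, where $\sigma_\rho=\eps M_i$ for level $i$ and $\sigma_\rho=\frac12$ for a color.

\paragraph{The Potential.}
We use a piecewise linear logarithm, so that we only need to solve linear programs. Let $\varphi:(0,\infty)\to\mathbb R$ satisfy $\varphi(\theta^e)=e$ for every integer $e$, and be linear between these points. Its slope on $[\theta^e,\theta^{e+1}]$ is $1/(\eps\theta^e)$. So $\varphi$ is increasing and concave, and $\varphi(\theta s)=\varphi(s)+1$. Write $\varphi^-$ and $\varphi^+$ for its left and right derivatives.

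\begin{observation}\label{obs:phi}
Let $s>0$ and $v\ge0$.
\begin{enumerate}
\item We have $\varphi(s+v)-\varphi(s)\ge\min\{1,\ \varphi^-(s)\,v/\theta\}$.
\item If $s<1/\eps$, then $\varphi^+(s)>1$.
\item If $s\ge1/\eps$, then $\varphi(s+v)-\varphi(s+v-\theta^{-2})\le\varphi^+(s)/\theta\le1$.
\end{enumerate}
\end{observation}

\begin{proof}
For the first claim, let $\theta^e<s\le\theta^{e+1}$. The slope on $[s,\theta^{e+2}]$ is at least $\varphi^-(s)/\theta$, and $\varphi$ grows by at least $1$ over this interval.

For the others, let $\theta^e\le s<\theta^{e+1}$. Then $1/(\eps s)\le\varphi^+(s)<\theta/(\eps s)$. This gives the second claim and the last inequality of the third. If $s\ge1/\eps$, then $s-\theta^{e-1}\ge\eps\theta^{e-1}>\eps s/\theta^2\ge\theta^{-2}$. So the slope to the right of $s-\theta^{-2}$ is at most $\theta\varphi^+(s)$, which completes the third claim.
\end{proof}

The \emph{potential} of a fractional cover with positive slacks is $\Phi=\sum_\rho\varphi(s_\rho)$. Let
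\[\Phi_0=\sum_\rho\varphi(\sigma_\rho),\qquad\Delta=\sum_\rho\lceil\log_\theta(b_\rho/\sigma_\rho)\rceil,\]
where $\Delta$ is defined using the initial capacities. Note that $\theta\Delta\le E$. Capacities will only decrease, so we always have $\varphi(s_\rho)\le\varphi(\sigma_\rho)+\lceil\log_\theta(b_\rho/\sigma_\rho)\rceil$. In particular, $\Phi\le\Phi_0+\Delta$.

The same bounds show that every cover with $\Phi\ge\Phi_0$ has $\theta^{-\Delta}\sigma_\rho\le s_\rho\le\theta^{\Delta}\sigma_\rho$ for all $\rho$. On each of these ranges $\varphi$ has $O(\Delta)$ pieces. Hence, whenever a cover with $\Phi\ge\Phi_0$ exists, a linear program of polynomial size finds a cover of maximum potential.

\begin{algorithm}[h]
\caption{\textsc{RoundSmallLevels}$(U')$}\label{alg:round}
\begin{algorithmic}[1]
\State $Y\gets U'$
\Loop
\State Compute a fractional cover $(x,o)$ of $Y$ of maximum potential, with slacks $s$
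\State \textbf{if} $x=0$ \textbf{then} stop
\State Let $B$ be a ball of largest radius with $x_B>0$, and let $i$ be its level
\State Open $B$, and set $Y\gets Y\setminus3B$
\If{$s_i\ge1/\eps$}
\State Call $B$ \emph{regular}, and set $b_i\gets b_i-\theta^{-2}$
\Else
\State Call $B$ \emph{surplus}
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
Each iteration of Algorithm~\ref{alg:round} that opens a ball removes a point from $Y$. Moreover, (a) if the ball is regular, then the maximum potential does not decrease, and (b) if the ball is surplus, then the maximum potential increases by at least $1/\theta$.
\end{lemma}

\begin{proof}
Let $Y$ denote the set at the start of the iteration. We have $B\cap Y\ne\emptyset$, since otherwise lowering $x_B$ would increase the potential.

Call a variable \emph{local} if it occurs in the covering constraint of a point of $B\cap Y$. In particular, $x_B$ is local. Let $v_\rho$ be the amount of resource $\rho$ used by the local variables. We claim that
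\begin{equation}\label{eq:price}
\sum_\rho\varphi^-(s_\rho)\,v_\rho\ \ge\ \varphi^+(s_i).
\end{equation}
To see this, take a small $\tau>0$, multiply all local variables by $1+\tau$, and then subtract $\tau$ from $x_B$. A point of $B\cap Y$ is now covered to an extent of at least $(1+\tau)-\tau=1$, and no other point of $Y$ loses coverage. So the result is a fractional cover. The slack of level $i$ changes by $\tau(1-v_i)$, and that of any other resource $\rho$ changes by $-\tau v_\rho$. Since $\varphi^+\le\varphi^-$, for small enough $\tau$ the potential changes by at least
\[\tau\Big(\varphi^+(s_i)-\sum_\rho\varphi^-(s_\rho)v_\rho\Big).\]
The potential was maximum, so \eqref{eq:price} follows.

Next, start again from $(x,o)$ and set all local variables to zero. Every ball with a positive local variable meets $B$ and is no larger than $B$. By Observation~\ref{obs:triple}, it lies in $3B$. We therefore obtain a fractional cover of $Y\setminus3B$, and its slacks under the old capacities are $s_\rho+v_\rho$. By Observation~\ref{obs:phi}(1) and \eqref{eq:price}, the potential increases by at least
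\[\sum_\rho\min\{1,\ \varphi^-(s_\rho)v_\rho/\theta\}\ \ge\ \min\{1,\ \varphi^+(s_i)/\theta\}.\]
If $B$ is surplus, then this is at least $1/\theta$ by Observation~\ref{obs:phi}(2). If $B$ is regular, then Observation~\ref{obs:phi}(3) shows that it equals $\varphi^+(s_i)/\theta$, and that lowering $b_i$ by $\theta^{-2}$ costs no more than that. The slack of level $i$ stays positive, since $s_i\ge1/\eps$.
\end{proof}

Initially the maximum potential is at least $\Phi_0$. By Lemma~\ref{lem:step} this remains true, so the algorithm is well defined, and it opens at most $n$ balls. The potential never exceeds $\Phi_0+\Delta$, so at most $\theta\Delta\le E$ balls are surplus. The capacity of level $i$ stays positive, so at most $\theta^3M_i$ of its balls are regular.

When the algorithm stops, $x=0$, and so $o_p\ge1$ for every $p\in Y$. The slack of color $j$ is positive, which gives $\omega_j(Y)<z_j+\frac12$. Both $\omega_j(Y)$ and $z_j$ are integers, so $\omega_j(Y)\le z_j$. This proves the following theorem, and with it Theorem~\ref{thm:main}.

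\begin{theorem}\label{thm:small}
Let $U'$ be as in Theorem~\ref{thm:large}. In polynomial time, Algorithm~\ref{alg:round} opens at most $\theta^3M_i$ regular balls of each small level $i$, and at most $E$ surplus small balls. For each color $j$, the points of $U'$ outside the tripled balls have $\omega_j$-weight at most $z_j$.
\end{theorem}

\section{Exact Budgets, Firefighting, and Tightness}\label{sec:consequences}

We first pass from cumulative budgets to the budgets of the individual radii.

\begin{corollary}\label{cor:exact}
Fix $\eps>0$ and $\chi\ge1$. Given a feasible instance of Colorful \nukc, we can find each of the following in deterministic polynomial time:
\begin{enumerate}
\item[(a)] at most $2k_i$ balls of radius $3r_i$ for each $i$, covering $\omega_j$-weight at least $m_j$ for each $j$;
\item[(b)] at most $k_i$ balls of radius $3r_i$ for each $i$, covering $\omega_j$-weight at least $(1-\eps)m_j$ for each $j$.
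\end{enumerate}
\end{corollary}

\begin{proof}
List all available radii with multiplicity as $\bar r_1\ge\bar r_2\ge\cdots$. If $\alpha$ is an integer, then the $a$-th largest ball of an $\alpha$-admissible family has radius at most $\bar r_{\lceil a/\alpha\rceil}$. After enlarging each ball to this radius, we have at most $\alpha k_i$ balls of radius $r_i$. Taking $\alpha=2$ proves (a).

For (b), let $q=\lceil\chi/\eps\rceil$, and compute a sufficient $(1+1/q)$-admissible family. Sort it by non-increasing radius, and split it into $q+1$ classes by rank modulo $q+1$. Assign each covered point to one tripled ball containing it. For each color, fewer than $1/\eps$ classes receive more than an $\eps$ fraction of the covered weight. So some class receives at most an $\eps$ fraction in every color. Delete this class.

Suppose that $N$ balls had radius at least $r_i$ before the deletion, so that $N\le(1+1/q)(k_1+\dots+k_i)$. The number of them that remain is at most
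\[N-\Big\lfloor\frac N{q+1}\Big\rfloor=\Big\lceil\frac{qN}{q+1}\Big\rceil\le k_1+\dots+k_i.\]
Thus the remaining family is $1$-admissible, and we enlarge its balls as above.
\end{proof}

In the Firefighter problem on trees, we are given a rooted tree with non-negative integer weights on its non-root vertices, and a positive integer budget $k_i$ for each depth $i\ge1$. A solution protects at most $k_i$ vertices of depth $i$, and \emph{saves} the subtrees of the protected vertices. The goal is to save as much weight as possible.

\begin{corollary}\label{cor:fire}
For fixed $\eps>0$, we can find in polynomial time a set of vertices that saves at least the optimum weight and, for every $i$, has at most $(1+\eps)(k_1+\dots+k_i)$ vertices of depth at most $i$.
\end{corollary}

\begin{proof}
Let $X$ and $F$ be disjoint copies of the set of non-root vertices. Put two distinct elements at distance $4^{-\ell}$, where $\ell$ is the depth of the lowest common ancestor of their vertices. This is an ultrametric. Let $r_i=4^{-i}$. The non-empty balls of radius $r_i$ are exactly the subtrees rooted at depth $i$, and tripling does not change them. So Theorem~\ref{thm:main} succeeds for every requirement $m$ up to the optimum. By binary search, find a value $m$ for which it succeeds while it fails for $m+1$. This $m$ is at least the optimum.
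\end{proof}

\begin{remark}[Tightness]
Assume $\mathsf P\ne\mathsf{NP}$. Chakrabarty et al.\ \cite[Theorem 1.2]{CGK20} show that no constant dilation can be achieved for \nukc with exact budgets, and their instances have $k_i=1$ for all $i$. So $\eps$ cannot be set to $0$ in Theorem~\ref{thm:main} or Corollary~\ref{cor:exact}(b), and the factor $2$ in Corollary~\ref{cor:exact}(a) cannot be lowered, at any constant dilation.

In the supplier version, the dilation cannot be lowered either, even for $t=1$. Given a set system, let $X$ be its elements and $F$ its sets. Use the shortest path metric of the incidence graph, truncated at $3$, and let $r_1=1$. A ball of radius less than $3$ covers only the elements of its own set. Set Cover is $\mathsf{NP}$-hard to approximate within any constant \cite{DS14}. Maximum Coverage is $\mathsf{NP}$-hard to approximate within any constant larger than $1-1/e$ \cite{Feige98}. Hence Theorem~\ref{thm:main} and both parts of Corollary~\ref{cor:exact} fail for every dilation below $3$.
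\end{remark}

\begin{thebibliography}{99}

\bibitem{ABZ19} D.~Adjiashvili, A.~Baggio, and R.~Zenklusen. Firefighting on trees beyond integrality gaps. \emph{ACM Transactions on Algorithms}, 15(2), 2019.

\bibitem{AAKZ20} G.~Anegg, H.~Angelidakis, A.~Kurpisz, and R.~Zenklusen. A technique for obtaining true approximations for $k$-center with covering constraints. In \emph{IPCO}, 2020.

\bibitem{BIPV19} S.~Bandyapadhyay, T.~Inamdar, S.~Pai, and K.~Varadarajan. A constant approximation for colorful $k$-center. In \emph{ESA}, 2019. arXiv:1907.08906.

\bibitem{BNZ25} J.~Blauth, C.~N\"obel, and R.~Zenklusen. Toward optimal approximations for resource-minimization for fire containment on trees and non-uniform $k$-center. arXiv:2512.17049, 2025.

\bibitem{BP26} J.~Blauth and S.~Pr\"u{\ss}ner. Nearly optimal dilation for non-uniform $k$-center with constant-factor budget violation. arXiv:2611.17100, 2026.

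\bibitem{CGK20} D.~Chakrabarty, P.~Goyal, and R.~Krishnaswamy. The non-uniform $k$-center problem. \emph{ACM Transactions on Algorithms}, 16(4):46:1--46:19, 2020. Theorem numbers refer to arXiv:1605.03692.

\bibitem{CN21} D.~Chakrabarty and M.~Negahbani. Robust $k$-center with two types of radii. In \emph{IPCO}, 2021. arXiv:2102.11435.

\bibitem{CKMN01} M.~Charikar, S.~Khuller, D.~M. Mount, and G.~Narasimhan. Algorithms for facility location problems with outliers. In \emph{SODA}, 2001.

\bibitem{CP04} M.~Charikar and R.~Panigrahy. Clustering to minimize the sum of cluster diameters. \emph{Journal of Computer and System Sciences}, 68(2):417--441, 2004.

\bibitem{DS14} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014.

\bibitem{Feige98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4):634--652, 1998.

\bibitem{HS86} D.~S. Hochbaum and D.~B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. \emph{Journal of the ACM}, 33(3):533--550, 1986.

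\bibitem{ILP26} T.~Inamdar, W.~Lochet, and F.~Panolan, 2026. Cited as reported in \cite[Section 1.3]{BP26}.

\bibitem{IV21} T.~Inamdar and K.~Varadarajan. Non-uniform $k$-center and greedy clustering. arXiv:2111.06362, 2021.

\bibitem{JRSS22} X.~Jia, L.~Rohwedder, K.~Sheth, and O.~Svensson. Towards non-uniform $k$-center with constant types of radii. In \emph{SOSA}, 2022. arXiv:2110.02688.

\bibitem{JSS20} X.~Jia, K.~Sheth, and O.~Svensson. Fair colorful $k$-center clustering. In \emph{IPCO}, 2020.

\end{thebibliography}

\end{document}
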